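# The exact cost of adaptation for Dirichlet, Pitman–Yor and normalized inverse-Gaussian kernel mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of a positive density on the circle by a kernel mixture with random bandwidth and a Dirichlet, Pitman–Yor or normalized inverse-Gaussian mixing distribution. We find the leading constants of the log marginal likelihood, the cumulative Kullback–Leibler risk and the posterior bandwidth. For densities of finite smoothness $\beta$ we also find the exact posterior radius. All Pitman–Yor processes with positive discount and all normalized inverse-Gaussian processes share one constant, and they strictly outperform the Dirichlet process. Its loss is larger by the factor $\{1+(r+1)/(2\beta r)\}^{2\beta/(2\beta+1)}$, where $r$ is the Fourier exponent of the kernel. For supersmooth densities of exponent $r_0<r$ the process is irrelevant, and the cumulative risk is $(1+1/r_0)/(1+1/r)$ times the minimax value. This ratio is $4/3$ for Gaussian mixtures and densities analytic in a strip.

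## 1 Introduction

Suppose that a density is to be estimated from an i.i.d. sample and that, following Ferguson [7] and Lo [16], the prior is obtained by convolving a kernel of random bandwidth with a random discrete distribution. The statistician has to choose the kernel and the law of the mixing distribution.

The theory of contraction rates gives little guidance on either choice. Dirichlet mixtures of normals attain nearly parametric rates at normal mixtures (Ghosal and van der Vaart [9]). Finite and Dirichlet mixtures adapt to Hölder smoothness up to logarithmic factors (Kruijer et al. [14], Shen et al. [24]). Scricciolo [23] treated Pitman–Yor and normalized inverse-Gaussian (N-IG) mixtures over analytic and Sobolev classes. She obtained weaker bounds for a positive discount than for the Dirichlet process, attributed this to a shortage of prior mass, and expected the loss to be real. She also concluded that the kernel is immaterial. Later work includes circular data [3] and recovery of the mixing measure [1, 2].

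These results concern orders of magnitude. The frequentist theory of the same classes has long had exact constants (Efromovich [6], Golubev and Levit [11]). In this article we ask the corresponding question for mixture priors: *exactly how much does each prior pay for each frequency that it fits?* We know of no earlier determination of this constant.

We answer the question on the circle, where tails play no role. To first order, the negative log marginal likelihood, relative to the true density, equals
$$\min_T\,\{nB(T)+\chi\,T\log n\}.$$
Here $B(T)$ is the error of the sinc approximation with cut-off $T$, and $\chi$ is explicit. Schwarz's criterion [22] for a Fourier series would have $\chi=1$. The formula has three consequences.

- Under finite smoothness, $\chi$ is the same for every positive discount and for the N-IG process, and is strictly larger for the Dirichlet process. On the circle, the ordering suggested in [23] is thus reversed.
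- Under infinite smoothness, $\chi$ depends on the kernel alone, and the procedure misses the minimax constant by a computable factor.
- The posterior bandwidth is asymptotically deterministic. For Gaussian mixtures it identifies the width of the strip of analyticity.

The main difficulty is to bound small ball probabilities from both sides with matching constants. For the lower bound we use the exact law of the Fourier coefficients of a Dirichlet process, together with a Dirichlet component of large concentration that is contained in the other two processes. For the upper bound we select well-spread atoms by Heine's determinant formula and use them as coordinates.

Comparing prior masses to obtain posterior lower bounds or to locate a hyperparameter is an idea used by Castillo [4] and Rousseau and Szabó [21]. Testing through a projection estimator follows Giné and Nickl [10]. The parametric counterpart of our risk formula is due to Clarke and Barron [5].

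Section 2 describes the model and Section 3 states the results. Section 4 contains the prior estimates, and Section 5 the approximation results and the main proofs. The minimax comparison is proved in the Appendix.

### 1.1 Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $\lambda$. Densities and $L^p$-norms refer to $\lambda$. We set $\hat\mu(k)=\int e^{-\mathrm ik\theta}\,d\mu(\theta)$. The operator $S_T$ retains the frequencies $|k|\le T$, and is the periodic form of convolution with the sinc kernel. Lebesgue measure on $\mathbb C^D$ is written $|\cdot|$, the empirical measure is $\mathbb P_n$, and $\ell=\log n$. The positive constants $C$ and $\eta$ may change from line to line.

## 2 Model description

Let $K$ be a density on $\mathbb R$ with characteristic function $\hat K$, and let $K_\sigma$ be the density of $\sigma Y \bmod 2\pi$ for $Y\sim K$. The model is $f_{F,\sigma}=F*K_\sigma$, so that
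$$\hat f_{F,\sigma}(k)=\kappa_k\hat F(k),\qquad \kappa_k:=\hat K(\sigma k).$$
The prior of $(F,\sigma)$ is $\Pi\times G$, where $\Pi$ is one of the following.

- The Pitman–Yor process $\mathrm{PY}(c,d,\bar\alpha)$, with $0\le d<1$ and $c>-d$ [19]. Its atoms are i.i.d. from $\bar\alpha$. Its weights are $V_j\prod_{h<j}(1-V_h)$, with independent $V_j\sim\mathrm{Beta}(1-d,c+jd)$. For $d=0$ it is the Dirichlet process $\mathrm{DP}(c\bar\alpha)$.
- The N-IG process with parameter a multiple of $\bar\alpha$ [15]. For it we put $d=1/2$.

Set $\iota=1$ if $d>0$ and $\iota=0$ if $d=0$. The following assumptions hold throughout.

**(A0)** Near zero, $G$ has a density bounded below by $C_1\exp\{-C_2\sigma^{-1}(\log(1/\sigma))^t\}$, for some $C_1,C_2>0$ and $0\le t<1+1/r$.

**(A1)** $\hat K$ is even, positive and non-increasing on $[0,\infty)$. Moreover $-\log\hat K(u)\sim(\rho u)^r$ as $u\to\infty$, for some $\rho>0$ and $0<r\le2$.

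**(A2)** The probability measure $\bar\alpha$ has a density with values in $[a_0,1/a_0]$, for some $a_0>0$.

An inverse-gamma prior on $\sigma$ satisfies (A0). Assumption (A1) covers the Gaussian kernel ($r=2$, $\rho=2^{-1/2}$), the symmetric stable kernels, and the Student and logistic kernels ($r=1$).

The observations have a continuous density $f_0\ge b>0$. Write
$$R_T=f_0-S_Tf_0,\qquad \langle u,v\rangle_*=\int \frac{uv}{f_0}\,d\lambda,\qquad B(T)=\tfrac12\|R_T\|_*^2 .$$
We consider two kinds of regularity, both stated as $T\to\infty$.

**(a)** *Infinite smoothness.* $\log\|R_T\|_2\sim-(\rho_0T)^{r_0}$, with $\rho_0>0$ and $0<r_0<r$.

**(a′)** *Finite smoothness.* For some $\beta>1/2$, $0<s\le\beta$ and $A_0,A>0$,
$$\|R_T\|_2^2\sim A_0T^{-2\beta},\quad B(T)\sim AT^{-2\beta},\quad \|R_T\|_\infty\le T^{-s+o(1)},\quad \|R_T\|_1\le T^{s-2\beta+o(1)}.$$

Thus $\beta$ is the Sobolev exponent of $f_0$ and $s$ is its Hölder exponent.

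**Example 2.1.** Wrapped Cauchy, Student and logistic densities satisfy (a) with $r_0=1$, provided $r>1$. Here $\rho_0$ is the distance from the real axis to the nearest singularity.

**Example 2.2.** The wrapped Laplace density has $\hat f_0(k)=(1+k^2)^{-1}$. Summation by parts gives $|R_T(\theta)|\le C\min\{T^{-1},T^{-2}/|\theta|\}$ for $|\theta|\le\pi$. Hence (a′) holds with $\beta=3/2$, $s=1$, $A_0=2/3$ and $A=1/(3f_0(0))$.

**Example 2.3.** Let $\hat f_0(k)=\pm a k^{-\beta-1/2}$ for $k\ge1$, with independent fair signs and small $a>0$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|R_T\|_\infty\le T^{-\beta+o(1)}$ and $R_T^2\,d\lambda/\|R_T\|_2^2\to\lambda$ weakly. Hence (a′) holds with $s=\beta$.

Let $f_n^{\mathrm B}$ be the posterior mean density, and set
$$Z_n=\int\prod_{i=1}^n\frac{f_{F,\sigma}(X_i)}{f_0(X_i)}\,d(\Pi\times G),\qquad \mathcal C_n(f_0)=\sum_{i=0}^{n-1}\mathrm E_0\,\mathrm{KL}(f_0;f_i^{\mathrm B}).$$
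By the chain rule, the cumulative risk $\mathcal C_n(f_0)$ equals $-\mathrm E_0\log Z_n$.

## 3 Exact posterior asymptotics

Put $\nu=\omega=1$ under (a). Under (a′), put $\nu=2\beta/(2\beta+1)$ and $\omega=(\beta/s)^{1/r}$. Define
$$\chi=\omega\Big\{\frac{r\nu}{r+1}+(1-\iota)(1-\nu)\Big\},\qquad
T_n=\begin{cases}\rho_0^{-1}(\ell/2)^{1/r_0}&\text{under (a)},\\[2pt] \{2\beta An/(\chi\ell)\}^{1/(2\beta+1)}&\text{under (a′)},\end{cases}$$
$$H_n=\frac{\chi T_n\ell}{\nu},\qquad \sigma_n=\frac{(\nu\ell/2)^{1/r}}{\rho\,\omega T_n}.$$
In both cases $\sigma_n\to0$ and $H_n\sim\min_T\{nB(T)+\chi T\ell\}$.

**Theorem 3.1.** *Let $f_0$ satisfy (a) or (a′). Then:*

1. *$-H_n^{-1}\log Z_n\to1$ in $P_0^n$-probability, and $\mathcal C_n(f_0)/H_n\to1$.*
2. *For every $\varepsilon>0$, $(\Pi\times G)(|\sigma/\sigma_n-1|>\varepsilon\mid X^{(n)})\to0$ in $P_0^n$-probability.*

The terms of $\chi$ arise as follows. The prior must tune the first $D\approx\omega T_n$ Fourier coefficients of $F$. The kernel relaxes the precision required at frequency $k$, and averaging $1-(k/D)^r$ gives $r/(r+1)$. The Dirichlet process pays a further $D\log D$ to produce the $D$ sizeable atoms that are needed. Finally, since $F$ is positive, a localized singularity can be fitted only up to frequency $D/\omega$.

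### 3.1 Densities of finite smoothness

**Theorem 3.2.** *Let $f_0$ satisfy (a′). For every $\varepsilon>0$,*
$$(\Pi\times G)\big(\|f_{F,\sigma}-S_{T_n}f_0\|_2>\varepsilon T_n^{-\beta}\mid X^{(n)}\big)\to0\quad\text{in }P_0^n\text{-probability}.$$
*In particular, the posterior law of $\|f_{F,\sigma}-f_0\|_2^2/(A_0T_n^{-2\beta})$ concentrates at $1$. Moreover, $\mathrm{KL}(f_0;f_n^{\mathrm B})/(AT_n^{-2\beta})\to1$ in $P_0^n$-probability.*

Both $H_n$ and $T_n^{-2\beta}$ are proportional to $\chi^\nu$, which gives the following comparison.

**Corollary 3.1.** *Let $f_0$ satisfy (a′). Compare a Dirichlet mixture with a Pitman–Yor mixture of positive discount, or with an N-IG mixture, having the same kernel. Whatever the parameters of the two priors, the ratios of their squared posterior $L^2$-radii, of the Kullback–Leibler losses of their posterior means, and of their cumulative risks all converge, in probability where random, to*
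$$\Big(1+\frac{r+1}{2\beta r}\Big)^{2\beta/(2\beta+1)}>1 .$$
*The log Bayes factor against the Dirichlet mixture tends to $+\infty$ at the rate $n^{1-\nu}(\log n)^\nu$.*

For a Gaussian kernel and the density of Example 2.2, the ratio is $(3/2)^{3/4}\approx1.36$. The kernel matters as well. If $d>0$ and $s=\beta$, replacing the Gaussian kernel by the logistic one multiplies the loss by $(3/4)^\nu$.

### 3.2 Analytic and other supersmooth densities

For $L>0$ and $0<b<1$, let
$$\mathcal A=\Big\{\text{densities } f\ge b:\ \sum_{k\ne0}e^{2(\rho_0|k|)^{r_0}}|\hat f(k)|^2\le L\Big\}.$$
Let $\mathcal C_n^*$ be the minimax cumulative Kullback–Leibler risk over $\mathcal A$, the infimum being taken over all sequences of density estimators.

**Theorem 3.3.** *If $0<r_0<r$ and $T_n=\rho_0^{-1}(\ell/2)^{1/r_0}$, then*
$$\mathcal C_n^*\sim\frac{r_0}{r_0+1}\,T_n\ell,\qquad \frac{\sup_{f_0\in\mathcal A}\mathcal C_n(f_0)}{\mathcal C_n^*}\to\frac{1+1/r_0}{1+1/r}.$$

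For the Gaussian kernel and $r_0=1$, the limit is $4/3$ under all three processes. In this case, Theorem 3.1 also says that $\sigma\sqrt{\log n}\to2\rho_0$ a posteriori at every density satisfying (a).

Under (a) we determine the cumulative risk, not the risk at each sample size. The results do not cover densities with zeros, the case $r_0\ge r$, or the real line.

## 4 Prior estimates

For a finite measure $\mu$, let $\mathbf T_D(\mu)=(\hat\mu(j-k))_{j,k=0}^D$. This is the matrix of the quadratic form $P\mapsto\int|P(e^{\mathrm i\theta})|^2d\mu$ on polynomials of degree at most $D$. For a probability measure $F$ it depends only on
$$m_D(F)=(\hat F(1),\dots,\hat F(D))\in\mathbb C^D,$$
and we also write $\mathbf T_D(m)$. Set $\mathcal M_D(b)=\{m:\mathbf T_D(m)\ge bI\}$. This set contains $m_D(h)$ for every density $h\ge b$.

### 4.1 Dirichlet process

The first lemma is a limiting case of a result of Killip and Nenciu [13]. The analogous link between Dirichlet processes and high-temperature ensembles on the line is studied by Nakano et al. [17].

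**Lemma 4.1.** *If $F\sim\mathrm{DP}(c\lambda)$, then $m_D(F)$ has density*
$$\Big(\frac c\pi\Big)^D\frac{(\det\mathbf T_D)^{c-1}}{(\det\mathbf T_{D-1})^{c+1}}\qquad\text{on }\{\mathbf T_D>0\}.$$
*On $\mathcal M_D(b)$ this density is at least $(c/\pi)^Db^c$.*

*Proof.* Let $\gamma_0,\gamma_1,\dots$ be the Verblunsky coefficients of $F$, and put $\varpi_k=\prod_{j<k}(1-|\gamma_j|^2)$. We use three classical facts [25, Chapter 1].

- The map $(\gamma_0,\dots,\gamma_{D-1})\mapsto m_D$ is a bijection from the open unit polydisc onto $\{\mathbf T_D>0\}$.
- $\hat F(k+1)-\varpi_k\gamma_k$ is a polynomial in $\gamma_j,\bar\gamma_j$, $j<k$.
- $\varpi_k=\det\mathbf T_k/\det\mathbf T_{k-1}$.

Let $\Delta$ denote the Vandermonde determinant. Take $J$ points on the circle with joint density proportional to $|\Delta|^{2c/J}$, and give them independent $\mathrm{Dirichlet}(c/J,\dots,c/J)$ weights. By [13, Proposition 4.2], the coefficients $\gamma_0,\dots,\gamma_{J-2}$ of the resulting measure are independent, with densities $(c_k/\pi)(1-|z|^2)^{c_k-1}$, where $c_k=c(J-k-1)/J$.

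Hadamard's inequality gives $|\Delta|^2\le J^J$. Since $\int\log|\Delta|\,d\lambda^J=0$, Jensen's inequality shows that the normalizing constant is at least one. The joint density of the points is therefore at most $J^c$. By Hoeffding's inequality, their empirical measure $P_J$ converges weakly to $\lambda$ in probability.

Given the points, the random measure is $\mathrm{DP}(cP_J)$. It converges in law to $\mathrm{DP}(c\lambda)$, because the Dirichlet process is weakly continuous in its base measure. Hence the $\gamma_k$ of $\mathrm{DP}(c\lambda)$ are i.i.d. with density $(c/\pi)(1-|z|^2)^{c-1}$.

The map to $m_D$ is triangular, with real Jacobian $\prod_{k<D}\varpi_k^2=(\det\mathbf T_{D-1})^2$. This gives the formula. On $\mathcal M_D(b)$ we have $b\le\varpi_D\le1$ and $\det\mathbf T_{D-1}\le1$, which gives the bound. ∎

### 4.2 Matching bounds for the three processes

For $d>0$ we use a standard representation [19, 15]. Let $\mu$ be the completely random measure with intensity $\{d/\Gamma(1-d)\}u^{-1-d}\,du\,\bar\alpha(d\theta)$. Then $\Pi$ is the law of $\mu/\mu(\mathbb T)$ after the law of $\mu$ is tilted by a function of $\mu(\mathbb T)$. The tilt is proportional to $\mu(\mathbb T)^{-c}$ for the Pitman–Yor process. For the N-IG process it is proportional to $e^{-c_1\mu(\mathbb T)}$, for some $c_1>0$.

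**Lemma 4.2.** *For each $b\in(0,1)$ there is $C$ such that, for all $D\ge2$ and Borel sets $\mathcal B\subset\mathcal M_D(b)$,*
$$\Pi(m_D(F)\in\mathcal B)\ge D^{\iota D}e^{-CD}|\mathcal B|.$$

*Proof.* Suppose that $F=wF'+(1-w)F''$, where $F'\sim\mathrm{DP}(c'\lambda)$ is independent of $(w,F'')$. Let $E=\{(1-w)\mathbf T_D(F'')\le(b/2)I\}$. On $E$, the set $w^{-1}\{\mathcal B-(1-w)m_D(F'')\}$ lies in $\mathcal M_D(b/2)$ and has volume at least $|\mathcal B|$. Lemma 4.1 gives
$$\Pi(m_D(F)\in\mathcal B)\ge \mathrm P(E)\,(c'/\pi)^D(b/2)^{c'}|\mathcal B|.\tag{4.1}$$

If $d=0$, such a decomposition holds with $c'=ca_0/2$ and $w\sim\mathrm{Beta}(c',c-c')$. Since $\mathbf T_D(F'')\le(D+1)I$, we have $\mathrm P(E)\ge D^{-C}$, and the claim follows.

If $d>0$, put $a=a_0d/\Gamma(1-d)$ and $\Lambda=(D/a)^{1/d}$. Since $(\Lambda u)^d\le e^{\Lambda u}$, the intensity of $\mu$ dominates $Du^{-1}e^{-\Lambda u}\,du\,\lambda(d\theta)$. Thus $\mu=\mu'+\mu''$ with independent summands, where $\mu'$ is a gamma process. The measure $F'=\mu'/\mu'(\mathbb T)$ is $\mathrm{DP}(D\lambda)$ and is independent of $(\mu'(\mathbb T),\mu'')$. The tilt preserves both properties, so (4.1) applies with $c'=D$.

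Divide $\mathbb T$ into $D$ equal arcs. Consider the event that
$$D/2\le\Lambda\mu'(\mathbb T)\le2D\qquad\text{and}\qquad\mu''(I)\le\varepsilon/\Lambda\ \text{ for every arc }I.$$
Before tilting, $\mu''(I)$ is stochastically smaller than $(a_0D)^{-1/d}$ times a standard positive stable variable. By independence, the event has probability at least $e^{-CD}$. On it, $\mu(\mathbb T)\asymp D^{1-1/d}$, so the tilt is at least $D^{-C}$.

For a polynomial $P$ of degree at most $D$, Bernstein's inequality gives
$$\sum_I\sup_I|P|^2\le D\|P\|_2^2+2\pi\|(|P|^2)'\|_1\le(1+4\pi)D\|P\|_2^2 .$$
On the event, therefore, $\mathbf T_D(\mu'')/\mu(\mathbb T)\le2(1+4\pi)\varepsilon I$. Taking $\varepsilon$ small yields $\mathrm P(E)\ge e^{-CD}$. ∎

The upper bound cannot be read off a density, because the relevant ellipsoids may reach the boundary of the moment space.

**Lemma 4.3.** *Let $D=D_n\to\infty$ with $D\le n$. Let $\mathcal E_n=\{m:\sum_{k\le D}|m_k-m_k^0|^2/a_k^2\le1\}$ be ellipsoids with all $a_k\ge1/n$. Suppose that $\sup_{m\in\mathcal E_n}\sum_{k\le D}|m_k-\hat f_0(k)|^2\to0$. Then*
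$$\Pi(m_D(F)\in\mathcal E_n)\le D^{\iota D}e^{o(D\ell)}|\mathcal E_n|+Ce^{-D\ell^2}.$$

*Proof.* The N-IG tilt is bounded, so that prior is dominated by a multiple of $\mathrm{PY}(0,1/2,\bar\alpha)$. It suffices to treat Pitman–Yor processes with $0\le d<1$.

• *Small atoms.* Put $q=\lceil D\ell^2\rceil$ and $J=\lceil q\ell\rceil$. For large $n$,
$$\mathrm E\prod_{h\le J}(1-V_h)^q=\prod_{h\le J}\prod_{i=0}^{q-1}\Big(1-\frac{1-d}{c+hd+1-d+i}\Big)\le\exp\Big\{-\sum_{h\le J}\frac{(1-d)q}{h+2q}\Big\}\le(3/\ell)^{(1-d)q}.$$
Call an atom small if its weight is below $w_-=1/(J\ell)$. By Markov's inequality, outside an event of probability $e^{-q}$ the small atoms have total mass at most $1/\ell+e(3/\ell)^{1-d}=o(1)$. Let $E$ be the event that this bound holds and $m_D(F)\in\mathcal E_n$.

• *Well-spread atoms.* Let $F_+$ be $F$ with its small atoms removed. On $E$, the matrix $\mathbf T_D(F)-\mathbf T_D(f_0)$ has Hilbert–Schmidt norm $o(\sqrt D)$, and the positive matrix $\mathbf T_D(F-F_+)$ has trace $o(D)$. Hence $\mathbf T_D(F_+)-\mathbf T_D(f_0)$ has trace norm $o(D)$. Since $\mathbf T_D(f_0)\ge bI$, there is a deterministic $j=o(D)$ such that $\mathbf T_D(F_+)$ has at least $p=D+1-j$ eigenvalues no smaller than $b/2$.

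Heine's formula states that $\det\mathbf T_D(\mu)=\int|\Delta|^2d\mu^{D+1}/(D+1)!$. Apply it to $F_++y\lambda$ and compare the coefficients of $y^j$:
$$(b/2)^p\le\frac1{j!}\sum_{S}W_S\int_{\mathbb T^j}|\Delta(S,\cdot)|^2\,d\lambda^j .$$
Here $S$ ranges over the sets of $p$ atoms of $F_+$, and $W_S$ is the product of their weights. Since $\sum_SW_S\le1/p!$, one of the integrals is at least
$$p!\,j!\,(b/2)^p\ge\{b_1(D+1)\}^{D+1},\qquad b_1=b/(4e).$$
Also $|\Delta|^2\le(D+1)^{D+1}$. For this $S$, therefore,
$$|\Delta|^2\ge\tfrac12\{b_1(D+1)\}^{D+1}\tag{4.2}$$
on a subset of $\mathbb T^j$ of measure at least $b_1^{D+1}/2$.

• *Auxiliary atoms.* Given an ordered $p$-tuple of distinct atoms $(w_i,\theta_i)_{0\le i<p}$ of $F$, introduce $j$ further variables $(w_i,\theta_i)\in[\tau,2\tau]\times\mathbb T$, $p\le i\le D$, where $\tau=n^{-3}$. Put $z_i=e^{-\mathrm i\theta_i}$ and
$$m_k'=\hat F(k)+\sum_{i=p}^Dw_i(z_i^k-z_0^k).$$
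On $E$, the vector $m'$ lies in the ellipsoid $\mathcal E_n'$ obtained by doubling the axes of $\mathcal E_n$. Let $\varphi$ be the indicator that $w_0,\dots,w_{p-1}\ge w_-$, that (4.2) holds, and that $m'\in\mathcal E_n'$. Summing over ordered tuples, we obtain
$$1_E\le\frac{2b_1^{-D-1}}{p!\,\tau^{j}}\sum\int\varphi\prod_{i=p}^Ddw_i\,d\lambda(\theta_i).\tag{4.3}$$

The expectation of a sum over ordered $p$-tuples of distinct atoms is given by the Palm formula for the Pitman–Yor process. This is the posterior formula of Pitman [18, Corollary 20] for $p$ distinct observations; see also Handa [12]. One substitutes $F=\sum_{i<p}w_i\delta_{\theta_i}+w_*\tilde F$, where $w_*=1-\sum_{i<p}w_i$ and $\tilde F\sim\mathrm{PY}(c+pd,d,\bar\alpha)$. One then averages over $\tilde F$ and integrates against
$$c_p\,w_*^{c+pd-1}\prod_{i<p}w_i^{-1-d}\,dw_i\,\bar\alpha(d\theta_i),\qquad c_p=\frac{\Gamma(c+1)\prod_{i=1}^{p-1}(c+id)}{\Gamma(1-d)^p\,\Gamma(c+pd)} .$$
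By Stirling's formula, $c_p\le C^pp^{\iota(1-d)p}$.

• *Change of variables.* Replace $w_0$ by $w_*$ as a variable, and fix $(w_*,\theta_0,\tilde F)$. Then $m_k'=\sum_{i=1}^Dw_i(z_i^k-z_0^k)$ plus a constant. By the confluent Vandermonde formula, the real Jacobian of $(w_i,\theta_i)_{i=1}^D\mapsto m'$ has modulus
$$2^{-D}\prod_{i=1}^Dw_i|z_i-z_0|^2\prod_{1\le i<h\le D}|z_i-z_h|^4\ \ge\ 8^{-D}|\Delta|^4\prod_{i=1}^Dw_i .$$
Where $\varphi=1$, this is at least $C^{-D}D^{2D}w_-^p\tau^j$.

On the same set, the map is at most $D!$-to-one. Indeed, two preimages give two measures $\sum_iw_i(\delta_{\theta_i}-\delta_{\theta_0})$. Their difference has at most $2D+1$ atoms and vanishing Fourier coefficients for $|k|\le D$, so it is zero.

The area formula and (4.3) now yield
$$\mathrm P(E)\le C^D\,\frac{D!}{p!}\,c_p\,w_-^{-(2+d)p}\,\tau^{-2j}D^{-2D}\,|\mathcal E_n| .$$
We have $(D!/p!)\tau^{-2j}\le n^{7j}=e^{o(D\ell)}$ and $1/w_-\le2D\ell^4$. The bound is therefore at most $D^{\{\iota(1-d)+d\}D}e^{o(D\ell)}|\mathcal E_n|$. Since $\iota(1-d)+d=\iota$, the proof is complete. ∎

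## 5 Approximation results and proofs of Theorems 3.1 and 3.2

Write $f=f_{F,\sigma}$, and parametrize the bandwidth by $x=\sigma_n/\sigma$. By (A1), for every $\eta>0$ we have $|\log\hat K(u)+(\rho u)^r|\le\eta u^r+C_\eta$ on $[0,\infty)$. The definitions give
$$(\rho\sigma k)^r=\frac{\nu\ell}{2}\Big(\frac{k}{x\omega T_n}\Big)^r,\qquad T_n=n^{1-\nu+o(1)},\qquad H_n=n^{1-\nu+o(1)}.\tag{5.1}$$
Note that $\nu>1/2$. Under (a′) we also have, for fixed $y>0$,
$$\frac{\nu\ell}{2\omega^r}\sim s\log T_n,\qquad nB(yT_n)\sim(1-\nu)y^{-2\beta}H_n .\tag{5.2}$$

The first lemma uses the positivity of $F$. Bounding each $|\hat F(k)|$ by one would lose a power of $D$ and give the wrong constant.

**Lemma 5.1.** *For every $\eta\in(0,1)$ there is $C$ such that, for all $F$ and all integers $D\ge1/\sigma$,*
$$\|f-S_Df\|_\infty\le C\log(eD)\,e^{-(1-\eta)(\rho\sigma D)^r}\,\|f\|_\infty .$$
*If the factor multiplying $\|f\|_\infty$ is at most $1/2$, then $\|f\|_\infty\le2\|S_Df\|_\infty$.*

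*Proof.* Since $\hat K$ is positive and integrable, $K$ is continuous and $K(0)>0$. Hence $F(I)\le C\sigma\|f\|_\infty$ for every arc $I$ of length $2\pi/D\le2\pi\sigma$.

The function $K_\sigma-S_DK_\sigma$ is bounded by $2\sigma^{-1}\int_{\sigma D}^\infty\hat K$. By summation by parts it is also bounded by $2\kappa_D/|\sin(\theta/2)|$. Thus, for $|\theta|\le\pi$,
$$|K_\sigma-S_DK_\sigma|(\theta)\le Ce^{-(1-\eta/2)(\rho\sigma D)^r}\min\{D,1/|\theta|\}.$$
The suprema of $\min\{D,1/|\theta|\}$ over $D$ equal arcs sum to at most $CD\log(eD)$. Convolve with $F$ and absorb the factor $\sigma D$ in the exponential. The last assertion is the triangle inequality. ∎

**Lemma 5.2.** *Fix $x_0,y>0$. Let $T=\lfloor yT_n\rfloor$ and $h(\theta)=\sum_{|k|\le T}\kappa_k^{-1}\hat f_0(k)e^{\mathrm ik\theta}$. The following hold uniformly in $x\ge x_0$.*

1. *Under (a), $\|h-f_0\|_\infty\to0$ if $y^{r-r_0}<x_0^r$.*
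2. *Under (a′), $\|h-f_0\|_\infty\to0$ if $y<x_0$, and $\|h-f_0\|_2\to0$ if $y<\omega x_0$.*

*Proof.* Under (a), for $1\le k\le T$, (5.1) gives $(\rho\sigma k)^r\le x_0^{-r}y^{r-r_0}(\rho_0k)^{r_0}$. Also $|\hat f_0(k)|\le C_\eta e^{-(1-\eta)(\rho_0k)^{r_0}}$ for every $\eta>0$. Since $\kappa_k\to1$ for fixed $k$, dominated convergence gives $\sum_{k\le T}|\hat f_0(k)|(\kappa_k^{-1}-1)\to0$.

Under (a′), let $k_0=\lceil T_n\ell^{-1-1/r}\rceil$, so that $\kappa_{k_0}\to1$. Summation by parts gives
$$h-f_0=\sum_{k=0}^{T-1}(\kappa_{k+1}^{-1}-\kappa_k^{-1})R_k-\kappa_T^{-1}R_T .$$
Split the sum at $k_0$ and use the monotonicity of $\kappa_k$. This gives the first bound below, and Parseval's identity gives the second:
$$\|h-f_0\|_\infty\le o(1)+\kappa_T^{-1}T_n^{-s+o(1)},\qquad \|h-f_0\|_2\le o(1)+\kappa_T^{-1}T_n^{-\beta+o(1)} .$$
By (5.1) and (5.2), $\kappa_T^{-1}\le T_n^{s(y/x_0)^r+o(1)}$. Since $s\omega^r=\beta$, both claims follow. ∎

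We next bound the prior mass near $f_0$ from both sides.

**Lemma 5.3.** *For every $\delta>0$ there are sets $\mathcal B_n$ with*
$$(\Pi\times G)(\mathcal B_n)\ge\exp[-\{(1+4\delta)\nu+o(1)\}H_n]$$
*on which, uniformly, $n\,\mathrm{KL}(f_0;f)\le(1-\nu+o(1))H_n$ and $n\,\mathrm E_0\log^2(f/f_0)=O(H_n)$.*

*Proof.* Restrict $x$ to $[1+2\delta,1+3\delta]$. By (A0), and since $1/\sigma_n\asymp T_n\ell^{-1/r}$, this has $G$-probability $e^{-o(H_n)}$. Let $T=\lfloor(1+\delta)T_n\rfloor$ and $D=\lceil(1+4\delta)\omega T_n\rceil$. Take $h$ from Lemma 5.2, so that eventually $h\ge3b/4$. Let $\mathcal P\subset\mathbb C^D$ be the polydisc with centre $m_D(h)$ and radii
$$\varrho_k=\ell^{-1}\min\{n^{-1/2}\kappa_k^{-1},\,D^{-1/2}\}.$$
Define $\mathcal B_n$ by the restriction on $x$ and the condition $m_D(F)\in\mathcal P$.

• *Mass.* A uniform point of $\mathcal P$ is $m_D(h+u)$, where $u$ is a real trigonometric polynomial with independent centred coefficients at frequencies $1,\dots,D$. We have $\sum_k\varrho_k^2\le\ell^{-2}$. By Bernstein's inequality, $\|u\|_\infty$ is at most twice the maximum of $|u|$ over $\lceil2\pi D\rceil$ equally spaced points. Hoeffding's inequality then gives $\mathrm P(\|u\|_\infty>b/4)\le CDe^{-\eta\ell^2}\to0$. So at least half of the volume of $\mathcal P$ lies in $\mathcal M_D(b/2)$.

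By (5.1), uniformly in $k\le D$,
$$-\log\varrho_k^2=(1-\nu)\ell+\nu\ell\Big\{1-\Big(\frac k{x\omega T_n}\Big)^r\Big\}_++o(\ell).$$
Since $\log D=(1-\nu)\ell+o(\ell)$, Lemma 4.2 yields
$$-\log\Pi(m_D(F)\in\mathcal P)\le(1-\iota)(1-\nu)D\ell+\frac{r\nu}{r+1}\,x\omega T_n\ell+o(H_n).$$
The right side is at most $(1+4\delta)\nu H_n+o(H_n)$.

• *Distance.* On $\mathcal B_n$, every Fourier coefficient of $S_Df-S_Tf_0$ is at most $n^{-1/2}$ in modulus. Its sup-norm is thus at most $2D/\sqrt n\to0$, and its squared $L^2$-norm is at most $2D/n=o(H_n/n)$. Lemma 5.1 and (5.1) give $\|f-S_Df\|_\infty\le n^{-\nu/2-\eta}$. Therefore $\|f-f_0\|_\infty\to0$ and $n\|f-S_Tf_0\|_2^2=o(H_n)$.

A Taylor expansion gives $\mathrm{KL}(f_0;f)=(\frac12+o(1))\|f-f_0\|_*^2$ and $\mathrm E_0\log^2(f/f_0)\le C\|f-f_0\|_*^2$. Finally, $nB(T)\to0$ under (a), while (5.2) applies under (a′). ∎

Now put
$$N=\lceil\ell^{1/4}T_n\rceil,\qquad \zeta_n=\ell\sqrt{H_n/n},\qquad \mathcal U_n=\{(F,\sigma):\|S_N(f-f_0)\|_2\le\zeta_n\}.$$
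Then $\zeta_n=n^{-\nu/2+o(1)}$ and $N\zeta_n^2\to0$.

**Lemma 5.4.** *For every fixed $x_0>0$,*
$$(\Pi\times G)(\mathcal U_n\cap\{x\ge x_0\})\le\exp\{-(\nu x_0+o(1))H_n\}.$$
*Under (a), the set $\mathcal U_n\cap\{x\le x_0\}$ is eventually empty if $x_0<1$.*

*Proof.* For the last claim, let $T=\lfloor x_0T_n\rfloor$. On $\mathcal U_n$, condition (a) gives
$$\|S_Nf-S_Tf\|_2\ge\|R_T\|_2-\|R_N\|_2-\zeta_n\ge n^{-1/2+\eta}.$$
If $x\le x_0$, the left side is at most $\sqrt{2N}\,\kappa_{T+1}\le n^{-1/2+o(1)}$, a contradiction.

For the first claim, fix $\delta\in(0,1)$. Under (a) we may assume $(1-\delta)^{r-r_0}<x_0^{r_0}$. Indeed, if $x_0<1$, the previous paragraph lets us replace it by a larger number below one.

Let $D=\lfloor(1-\delta)x_0\omega T_n\rfloor$, and condition on $\sigma$ with $x\ge x_0$. On $\mathcal U_n$, the vector $m_D(F)$ lies in the ellipsoid with centre $(\hat f_0(k)/\kappa_k)_{k\le D}$ and semi-axes $a_k=\zeta_n/\hat K(\sigma_nk/x_0)$. By (5.1),
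$$\log a_k^2=-\nu\ell\Big\{1-\Big(\frac k{x_0\omega T_n}\Big)^r\Big\}+o(\ell),$$
so $\max_ka_k\to0$. Together with Lemma 5.2, this verifies the hypothesis of Lemma 4.3, uniformly in $\sigma$.

The volume of the ellipsoid is $\pi^D\prod_ka_k^2/D!$. Its logarithm is at most
$$-\Big\{1-\nu+\frac{r\nu}{r+1}+o(1)\Big\}D\ell .$$
Lemma 4.3 therefore bounds the conditional probability by $\exp[-\{(1-\delta)\nu x_0+o(1)\}H_n]$. Integrate over $\sigma$ and let $\delta\downarrow0$. ∎

One event will serve as a test for all alternatives:
$$\Omega_n=\{\|S_{2N}(\mathbb P_n-f_0)\|_2\le\xi_n\},\qquad \xi_n^2=\ell^{1/2}T_n/n=o(H_n/n).$$
The expected squared norm is at most $4N/n$, so $P_0^n(\Omega_n)\to1$.

**Lemma 5.5.** *Write $v=f-f_0$.*

1. *Outside $\mathcal U_n$, we have $P_f^n(\Omega_n)\le e^{-2H_n}$ for large $n$.*
2. *Assume (a′), fix $0<x_1<y$, and let $T=\lfloor yT_n\rfloor$. Uniformly on $\mathcal U_n\cap\{x\le x_1\}$, we have $\|v\|_\infty\to0$ and*
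$$\log P_f^n(\Omega_n)\le-(1+o(1))\tfrac n2\|v\|_*^2+o(H_n),\tag{5.3}$$
$$(1+o(1))\tfrac n2\|v\|_*^2=(1-\nu)y^{-2\beta}H_n+\tfrac n2\|f-S_Tf_0\|_*^2+o(H_n).\tag{5.4}$$

*Proof.* For part 1, let $\psi=-S_Nv/\|S_Nv\|_2$, so that $\|\psi\|_\infty\le\sqrt{2N}$. On $\Omega_n$,
$$\mathbb P_n\psi-\int\psi f\,d\lambda\ge\zeta_n/2,\qquad \mathbb P_n\psi^2\le\|f_0\|_\infty+\sqrt{2N}\xi_n\le C_0:=\|f_0\|_\infty+1 .$$
Take $z=\zeta_n/(4C_0)$, for which $z\|\psi\|_\infty\to0$. Apply Markov's inequality to $\prod_i\{1+z\psi(X_i)\}$, using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $P_f^n(\Omega_n)\le\exp\{-n\zeta_n^2/(16C_0)\}$, which suffices.

For part 2, we have $\|S_Nv\|_\infty\le\sqrt{2N}\zeta_n\to0$. Since $N/T_n\to\infty$, Lemma 5.1 gives $\|f-S_Nf\|_\infty\le1/n$. Hence $\|v\|_\infty\to0$ and $n\|v-S_Nv\|_2^2=o(H_n)$.

Let $q$ be the Fejér mean of $1/f_0$ of degree $M=\lfloor\sqrt{T_n}\rfloor$, so that $\|q-1/f_0\|_\infty\to0$. The polynomial $\psi=-qS_Nv$ has degree at most $2N$ and tends to zero uniformly. By the exponential Markov inequality,
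$$\begin{aligned}
n^{-1}\log P_f^n(\Omega_n)&\le\int\psi v\,d\lambda+\xi_n\|\psi\|_2+\int(e^\psi-1-\psi)f\,d\lambda\\
&\le-(\tfrac12+o(1))\|S_Nv\|_*^2+C\|S_Nv\|_2\,(\xi_n+\|v-S_Nv\|_2).
\end{aligned}$$
This proves (5.3).

For (5.4), expand the square of $v=(f-S_Tf_0)-R_T$, noting that $f-S_Tf_0=S_Tv+(f-S_Tf)$. Lemma 5.1, (5.1) and (5.2) give $\|f-S_Tf\|_\infty\le T_n^{-s-\eta}$. Therefore
$$|\langle f-S_Tf,R_T\rangle_*|\le CT_n^{-s-\eta}\|R_T\|_1=o(T_n^{-2\beta}).$$
Since $qS_Tv$ is orthogonal to $R_{T+M}$ in $L^2(\lambda)$,
$$|\langle S_Tv,R_T\rangle_*|\le C\|v\|_2\big(\|R_T-R_{T+M}\|_2+\|q-1/f_0\|_\infty\|R_{T+M}\|_2\big)=o(T_n^{-\beta})\|v\|_2 .$$
Here we used $\|R_T-R_{T+M}\|_2^2=\|R_T\|_2^2-\|R_{T+M}\|_2^2=o(T_n^{-2\beta})$. Now (5.4) follows from (5.2). ∎

*Proof of Theorem 3.1.*

• *Lower bound for $Z_n$.* We argue as in [8, Lemma 8.1]. By Jensen's inequality, $\log Z_n$ is at least $\log(\Pi\times G)(\mathcal B_n)$ plus the prior average over $\mathcal B_n$ of the log-likelihood ratio. By Lemma 5.3, this average has mean at least $-(1-\nu+o(1))H_n$ and variance $O(H_n)$. Since $\delta$ is arbitrary,
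$$\log Z_n\ge-(1+o_P(1))H_n,\qquad \mathcal C_n(f_0)\le(1+o(1))H_n .\tag{5.5}$$

• *Reduction.* For a set $\mathcal S$ of parameters, put
$$Q(\mathcal S)=\int_{\mathcal S}P_f^n(\Omega_n)\,d(\Pi\times G)=\mathrm E_0\Big[1_{\Omega_n}\int_{\mathcal S}\prod_{i=1}^n\frac{f}{f_0}(X_i)\,d(\Pi\times G)\Big],$$
and let $Q_n$ be its value on the whole parameter space. By Markov's inequality and (5.5),
$$Q(\mathcal S_n)\le e^{-(1+\eta)H_n}\ \Longrightarrow\ P_0^n\big\{(\Pi\times G)(\mathcal S_n\mid X^{(n)})\le e^{-\eta H_n/2}\big\}\to1.\tag{5.6}$$
We claim that, for every $\varepsilon\in(0,1)$ and some $\eta>0$ depending on it,
$$Q_n\le e^{-(1+o(1))H_n},\qquad Q(|x-1|>\varepsilon)\le e^{-(1+\eta)H_n}.\tag{5.7}$$
The second inequality and (5.6) give part 2 of the theorem. The first gives $\log Z_n\le-(1+o_P(1))H_n$ by Markov's inequality. Moreover, $Q_n$ is the prior predictive probability of $\Omega_n$, so the data processing inequality yields
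$$\mathcal C_n(f_0)\ge P_0^n(\Omega_n)\log(1/Q_n)-\log2\ge(1+o(1))H_n .$$
With (5.5), this gives part 1. It remains to prove (5.7). By Lemma 5.5, we may restrict attention to $\mathcal U_n$.

• *Case (a).* Here $\nu=1$. Both inequalities follow from Lemma 5.4, with $x_0\uparrow1$ and $x_0=1+\varepsilon$ respectively.

• *Case (a′).* By Lemma 5.4, the range $x\ge2/\nu$ contributes at most $e^{-(2+o(1))H_n}$. Cover the remaining range by finitely many slices $i\delta<x\le(i+1)\delta$, $i\ge0$. On each slice use Lemma 5.4, or the trivial bound on the prior mass if $i=0$. Use also (5.3) and (5.4) with $y=(i+2)\delta$. The slice contributes at most
$$\exp[-\{I((i+2)\delta)-2\nu\delta+o(1)\}H_n],\qquad I(y)=\nu y+(1-\nu)y^{-2\beta}.$$
The function $I$ is strictly convex, with minimum $I(1)=1$. Letting $\delta\downarrow0$ proves the first inequality in (5.7). Choosing $\delta$ small relative to $\varepsilon$ proves the second. ∎

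*Proof of Theorem 3.2.* Fix $\varepsilon\in(0,1)$. Consider the part of $\mathcal U_n\cap\{|x-1|\le\varepsilon\}$ on which $\frac n2\|f-f_0\|_*^2>(1-\nu+2\varepsilon)H_n$. By Lemma 5.4 and (5.3), its $Q$-measure is at most $e^{-(1+\varepsilon+o(1))H_n}$.

Let $\mathcal G_n$ be the rest of $\mathcal U_n\cap\{|x-1|\le\varepsilon\}$. By (5.6), (5.7) and Lemma 5.5, its complement has posterior mass $p_n\le e^{-\eta H_n}$ with probability tending to one.

On $\mathcal G_n$, formula (5.4) with $y=1+2\varepsilon$ gives $\|f-S_{yT_n}f_0\|_2^2\le C\varepsilon T_n^{-2\beta}$. By (a′), the same bound holds for $\|S_{yT_n}f_0-S_{T_n}f_0\|_2^2$. Thus, uniformly on $\mathcal G_n$,
$$\|f-S_{T_n}f_0\|_2\le C\sqrt\varepsilon\,T_n^{-\beta},\qquad \|f-f_0\|_\infty=o(1),\tag{5.8}$$
where $C$ does not depend on $\varepsilon$. This proves the statements about the posterior.

Write $f_n^{\mathrm B}=(1-p_n)\bar f+p_n\tilde f$, where $\bar f$ is the posterior mean given $\mathcal G_n$ and $\tilde f$ is a density. By convexity, $\bar f$ satisfies (5.8). Hence $\mathrm{KL}(f_0;\bar f)=\{1+O(\sqrt\varepsilon)+o(1)\}B(T_n)$. Since
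$$\log(1-p_n)\le\log(f_n^{\mathrm B}/\bar f)\le p_n\tilde f/\bar f,$$
the losses of $f_n^{\mathrm B}$ and $\bar f$ differ by $O(p_n)=o(T_n^{-2\beta})$. Let $\varepsilon\downarrow0$. ∎

## 6 Appendix: proof of Theorem 3.3

• *Maximal risk of the mixture.* Under (a), Lemmas 5.2 and 5.3 use only the bound $f_0\ge b$ and upper bounds on $|\hat f_0(k)|$. They therefore hold uniformly over $\mathcal A$, and so does the risk bound in (5.5).

For small $a>0$, the class $\mathcal A$ contains every real function of mean one with
$$|\hat f(k)|\le\varrho_k:=ak^{-2}e^{-(\rho_0k)^{r_0}},\qquad k\ge1.$$
The function with $\hat f(k)=\varrho_k$ satisfies (a). By Theorem 3.1,
$$\sup_{f_0\in\mathcal A}\mathcal C_n(f_0)\sim\frac r{r+1}\,T_n\ell .\tag{6.1}$$

• *Minimax upper bound.* Apply (6.1) to a stable kernel of index $r'\in(r_0,2]$, with an inverse-gamma bandwidth. Letting $r'\downarrow r_0$ gives $\limsup\mathcal C_n^*/(T_n\ell)\le r_0/(r_0+1)$.

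• *Minimax lower bound.* We adapt the volume argument of Rissanen [20]. A sequence of estimators defines a law $M$ on $\mathbb T^n$ through its predictive densities, and its cumulative risk at $f$ is $\mathrm{KL}(P_f^n;M)$.

Draw $\hat f(k)$, $1\le k\le T_n$, independently and uniformly from the discs of radii $\varrho_k$, and set the higher coefficients to zero. Let
$$\Omega_f=\Big\{\max_{1\le k\le T_n}|\hat{\mathbb P}_n(k)-\hat f(k)|\le\ell/\sqrt n\Big\}.$$
By Hoeffding's inequality, $P_f^n(\Omega_f)\to1$ uniformly in $f$. By Fubini's theorem, the average of $M(\Omega_f)$ over $f$ is at most
$$\prod_{1\le k\le T_n}\frac{\ell^2}{n\varrho_k^2}=\exp\Big\{-\Big(\frac{r_0}{r_0+1}+o(1)\Big)T_n\ell\Big\}.$$
Some $f\in\mathcal A$ therefore satisfies this bound. For it,
$$\mathrm{KL}(P_f^n;M)\ge P_f^n(\Omega_f)\log\frac1{M(\Omega_f)}-\log2\ge\Big(\frac{r_0}{r_0+1}+o(1)\Big)T_n\ell .$$
This identifies $\mathcal C_n^*$, and (6.1) gives the ratio. ∎
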